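\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\re}{Re}

\title{The quadratic tracking problem for a class of systems with unbounded persistent memory of the state and of the input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Pandolfi obtained the Riccati synthesis of the optimal tracking control on a finite horizon for Volterra integrodifferential equations in $\R^d$ with a continuous kernel. We obtain it in Hilbert spaces, when the memory involves both the state and the input, and both the kernel and the input operator may be unbounded. We assume a bounded observation, a square integrable reference signal, and an integrable bound on the response of the semigroup to the input operator and to the kernel. On a finite horizon the Riccati system, in integral form, has a unique solution in a natural class, and this solution gives the optimal feedback. On the infinite horizon, for a detectable system, a nonnegative solution exists in this class if and only if the system is stabilizable. It is then unique and again gives the optimal feedback. In particular we obtain the finite horizon synthesis for the heat equation with memory in the Laplacian and Dirichlet boundary control, for every scalar kernel in $L^\beta$, $\beta>1$. Acquistapace and Bucci had singled out this equation and treated simplified models of it.

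\medskip
\noindent{\bf Key words:} persistent memory, boundary control, tracking, Riccati equations

\section{Introduction}

Let $H$, $U$, $Y$ be real separable Hilbert spaces, let $X=H\times U$ and let $0<T\le\infty$. The system under study is
\begin{equation}\label{sys}
w'(t)=Aw(t)+Bh(t)+\int_0^tN(t-s)h(s)\,ds,\qquad h=(w,u),
\end{equation}
where $w(t)\in H$ and $u(t)\in U$ is the control. The operator $A$ generates a $C_0$-semigroup on $H$, which we extend to $H_{-1}=(\Dom A^*)'$. The operators $B$ and $N(t)$ belong to $\cL(X,H_{-1})$, and $N$ is strongly measurable with integrable norm on $(0,T)$. Note that $B$ and $N(t)$ act on the \emph{pair} $(w,u)$.

As in \cite{P24}, we let the initial time be any $\tau\in[0,T)$. The initial condition is
\[
w(\tau)=x,\quad h=\xi\ \text{ on }(0,\tau),\qquad \Xi=(x,\xi)\in M^2_\tau=H\times L^2(0,\tau;X).
\]
Given $C\in\cL(H,Y)$ and a reference signal $y\in L^2(0,T;Y)$, we minimize
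\begin{equation}\label{cost}
J_\tau(\Xi;u)=\int_\tau^T\big(|Cw(t)-y(t)|^2+|u(t)|^2\big)\,dt
\end{equation}
over $u\in L^2(\tau,T;U)$. We write $|\cdot|$ for the norms of vectors and operators, and $\|\cdot\|$ for norms in $L^2$ and for norms of operators on $L^2$. We put
\[
F(t,\tau,s)=\int_\tau^te^{(t-r)A}N(r-s)\,dr\in\cL(X,H_{-1}),\qquad 0\le s\le\tau\le t<T.
\]

\begin{Assumption}\label{ass}
There is $g\in L^1(0,T)$ such that, for a.e.\ $t$ and every $a\in[0,t]$, the operators $e^{tA}B$ and $F(t,a,0)$ belong to $\cL(X,H)$ and
\[
|e^{tA}|_{\cL(H)}+|e^{tA}B|_{\cL(X,H)}+|F(t,a,0)|_{\cL(X,H)}\le g(t).
\]
\end{Assumption}

No commutativity is required. If $T=\infty$ the assumption makes $e^{tA}$ exponentially stable. The system \eqref{sys} can still be unstable, since a term $\omega w$ can be moved from $Aw$ to $Bh$.

Our main result is Theorem~\ref{main}. It concerns the integral form of the Riccati system, in the class of Definition~\ref{def}. Under Assumption~\ref{ass} it states the following.
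\begin{itemize}
\item If $T<\infty$, the Riccati system has a unique solution.
\item If $T=\infty$ and \eqref{sys} is detectable, a nonnegative solution exists exactly when \eqref{sys} is stabilizable, and it is unique.
\item In both cases this solution gives the minimum of \eqref{cost} and the optimal control in feedback form.
\end{itemize}

The motivating example is
\begin{equation}\label{heat}
w_t=\Delta w+\int_0^tn(t-s)\Delta w(s)\,ds\ \text{ in }\Omega,\qquad w=u\ \text{ on }\partial\Omega .
\end{equation}
Here the memory has the same order as the generator, the input operator is unbounded, and the boundary condition makes the past of $u$ enter the memory.

\subsection{Plan of the paper and comments on earlier work}

Section~\ref{sec2} studies a Fredholm equation for the optimal control and its dependence on the initial time. Section~\ref{sec3} introduces the Riccati system and proves a dissipation equality. The synthesis is in Section~\ref{sec31}, and Section~\ref{sec32} returns to the differential form of the equations. Assumption~\ref{ass} is in force in Sections~\ref{sec2} and~\ref{sec3}. Section~\ref{sec4} verifies it for several classes of systems, among them \eqref{heat}.

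Pritchard and You \cite{PY} gave a causal feedback for Volterra equations in Hilbert spaces in terms of a Fredholm equation. The coupled Riccati system is due to Pandolfi \cite{P18}. In \cite{P24} he derived it, together with the equations for the reference signal, when $H=\R^d$, $T<\infty$, the kernel and $y$ are continuous, and only the state has memory. For finite dimensional states and finite horizons there are now general theories, which include uniqueness and also allow noise \cite{HW,GW,MWZ}.

The closest results are three papers of Acquistapace and Bucci. They prove existence and uniqueness for the coupled system in Hilbert spaces, with $y=0$ and $T<\infty$, in these cases:
\begin{itemize}
\item bounded memory of the state and a bounded input operator \cite{AB1};
\item memory of the input only and a bounded input operator \cite{AB2};
\item memory of the input only, an analytic semigroup and an unbounded input operator \cite{AB3}.
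\end{itemize}
Their kernels are square integrable, and are scalar or commute with the semigroup. The introduction of \cite{AB3} presents the abstract form of \eqref{heat} as the motivation, and explains that its difficulties are being taken one at a time. Assumption~\ref{ass} covers the three classes and also \eqref{heat} itself.

Da Prato and Ichikawa \cite{DI} treated parabolic equations with memory of the state, on finite and infinite horizons, by means of an abstract Riccati equation in a product space. Particular distributed models are studied in \cite{P25,SN}. To our knowledge the coupled system of \cite{P24} has not been studied for $T=\infty$, even in $\R^d$.

Several tools below are borrowed. The state space of finite memory and the Fredholm approach come from \cite{P18,P24}, and the use of the forcing term as the datum is in the spirit of \cite{PY,HW}. Lemma~\ref{inv} is the saddle point argument of \cite{Br}; see \cite{GSS} for related estimates without memory. Lemma~\ref{dom} follows the known proofs of Wiener's lemma for operators dominated by a convolution \cite{Ba,Ku}. Theorem~\ref{krein} is a version of the Bellman--Krein identity \cite{Be,GK}, whose factorization counterpart has been used for hereditary systems, for instance in \cite{Mi}. The point here is that this identity holds for data which are merely integrable. This lets us avoid the regularity analysis of the resolvent kernel on which \cite{P24} rests.

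\section{Representation of the solutions and the Fredholm equation of the optimal control}\label{sec2}

Functions defined on an interval, $g$ included, are extended by zero. The letter $c$ denotes constants that may change from line to line. ``Locally square integrable'' means square integrable on bounded subintervals. The semigroup is bounded on $[0,T)$. Let
\[
G(t)=e^{tA}B+F(t,0,0).
\]
Since $F(t,\tau,s)=F(t-s,\tau-s,0)$, we have
\[
|G(t)|\le g(t),\qquad |F(t,\tau,s)|\le g(t-s)
\]
in $\cL(X,H)$ whenever $t$, respectively $t-s$, is outside a fixed Borel null set. On that set we regard these elements of $\cL(X,H)$ as zero. They are strongly Borel functions, by Pettis' theorem.

Let $h$ be \emph{any} locally square integrable $X$-valued function equal to $\xi$ on $(0,\tau)$. Let $v$ be the mild solution in $H_{-1}$ of $v'=Av+Bh+N*h$, $v(\tau)=x$. Fubini's theorem gives
\begin{equation}\label{rep}
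v(t)=f(t)+\int_\tau^tG(t-s)h(s)\,ds,\qquad
f(t)=e^{(t-\tau)A}x+\int_0^\tau F(t,\tau,s)\xi(s)\,ds .
\end{equation}
By Young's inequality, $f\in L^2(\tau,T;H)$ and $v$ is locally square integrable with values in $H$. Writing \eqref{rep} also for a later initial time $\sigma\le t$ and comparing, we get
\begin{equation}\label{restart}
e^{(t-\sigma)A}v(\sigma)+\int_0^\sigma F(t,\sigma,s)h(s)\,ds=f(t)+\int_\tau^\sigma G(t-s)h(s)\,ds .
\end{equation}

By definition, $h=(w,u)$ solves \eqref{sys} when $w=v$ a.e.\ on $(\tau,T)$, that is, when
\[
\Lambda_\tau h=f,\qquad (\Lambda_\tau h)(t)=w(t)-\int_\tau^tG(t-s)h(s)\,ds .
\]
A Volterra operator whose kernel is bounded by an integrable function of $t-s$ is a contraction in $L^2$ with the weight $e^{-\mu t}$, for large $\mu$. So a Volterra equation of the second kind with such a kernel has a unique locally square integrable solution. In particular $\Xi$ and $u$ determine $w$.

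We call the system \emph{stabilizable} if (S) holds, and \emph{detectable} if (D) holds:
\begin{itemize}
\item[(S)] $\Lambda_0$ maps $L^2(0,T;X)$ onto $L^2(0,T;H)$.
\item[(D)] There is $c$ such that $\|h\|\le c\,(\|\Lambda_0h\|+\|Cw\|+\|u\|)$, in the norms of $L^2(0,t)$, for all $t\le T$ and all $h=(w,u)\in L^2(0,t;X)$.
\end{itemize}
\emph{Both conditions hold automatically if $T<\infty$}, because $w\mapsto\Lambda_0(w,0)$ then has a bounded causal inverse. For $T=\infty$ see Proposition~\ref{hautus}. In the rest of this section we assume (S) and (D).

On $X\times H$, with elements $z=(h,\lambda)=(w,u,\lambda)$, we define
\[
Ez=(C^*Cw-\lambda,\,u,\,-w),\qquad
\cG(t)z=\begin{cases}(0,\,G(t)h),&t>0,\\ (G(-t)^*\lambda,\,0),&t<0.\end{cases}
\]
The operator $E$ is selfadjoint and invertible. Also $\cG(-t)=\cG(t)^*$ and $|\cG(t)|\le g_0(t):=g(|t|)$. Let $1_\tau$ be the indicator function of $(\tau,T)$ and let
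\[
\cT_\tau z=Ez+1_\tau\big(\cG*(1_\tau z)\big),\qquad z\in L^2(\R;X\times H).
\]
This operator is selfadjoint. It acts as $E$ outside $(\tau,T)$, while on $(\tau,T)$
\[
\cT_\tau z=\big((C^*Cw,u)-\Lambda_\tau^*\lambda,\ -\Lambda_\tau h\big).
\]
So the Lagrange conditions for the minimum of \eqref{cost} under the constraint $\Lambda_\tau h=f$ are the Fredholm equation
\begin{equation}\label{fred}
\cT_\tau z=b\quad\text{on }(\tau,T),\qquad b=(C^*y,0,-f).
\end{equation}

\begin{Lemma}\label{inv}
The operators $\cT_\tau$ are invertible. Their inverses are uniformly bounded and strongly continuous in $\tau\in[0,T)$. The solution of \eqref{fred} satisfies, in $L^2(\tau,T)$,
\begin{equation}\label{pos}
\|y\|^2-\ip bz=\|Cw-y\|^2+\|u\|^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\cT_\tau z=b$ on $(\tau,T)$, with an arbitrary $b=(b_1,b_2,b_3)$. By (S), the open mapping theorem, translation invariance and causality, the operators $\Lambda_\tau$ have uniformly bounded right inverses. Hence
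\[
\|\lambda\|\le c\|\Lambda_\tau^*\lambda\|\le c(\|h\|+\|b\|).
\]
Moreover
\[
\|Cw\|^2+\|u\|^2=\ip{(b_1,b_2)}h-\ip\lambda{b_3}\le\|b\|\,\|z\| .
\]
With (D) we obtain $\|z\|^2\le c(\|b\|\,\|z\|+\|b\|^2)$. So $\|z\|\le c\|b\|$, with $c$ independent of $\tau$. A selfadjoint operator which is bounded below is invertible. The strong continuity of $\cT_\tau^{-1}$ follows from that of $\cT_\tau$ and from the uniform bound.

For the solution of \eqref{fred} we have $\ip f\lambda=\ip h{\Lambda_\tau^*\lambda}=\ip{Cw}{Cw-y}+\|u\|^2$, which gives \eqref{pos}.
\end{proof}

\subsection{A majorant for the resolvent and its consequences}

We use the following theorem of Bochner and Phillips, in the general form given by Allan's local principle \cite{BP,Al}.
\begin{quote}
(BP) Let $\mathfrak A$ and $\mathfrak B$ be complex unital Banach algebras, with $\mathfrak A$ commutative. An element $a$ of their projective tensor product is left (right) invertible if $(\chi\otimes\mathrm{id})a$ is left (right) invertible in $\mathfrak B$ for every character $\chi$ of $\mathfrak A$.
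\end{quote}
Spaces are complexified when (BP) is applied. For $\mathfrak A=\ell^1(\mathbb Z)$, it says that the inverse of an everywhere invertible, absolutely convergent Fourier series with coefficients in $\mathfrak B$ is again such a series.

\begin{Lemma}\label{dom}
There are $c$ and a nonnegative $\rho_1\in L^1(\R)$ such that, for all $\tau$ and all $b\in L^2$,
\begin{equation}\label{domeq}
|\cT_\tau^{-1}b|\le c|b|+\rho_1*|b|\qquad\text{a.e.}
\end{equation}
\end{Lemma}

\begin{proof}
Call a family of operators \emph{dominated} if it satisfies an estimate of the form \eqref{domeq}, uniformly in $\tau$. Sums and products of dominated families are dominated.

Let $\cT$ be the Hilbert direct sum of all the $\cT_\tau$. It is invertible by Lemma~\ref{inv}. Let $\chi_j$ be multiplication by the indicator of $[j,j+1)$ and let $U_\theta=\sum_je^{ij\theta}\chi_j$. Then
\[
U_\theta\cT U_{-\theta}=\sum_{n}e^{in\theta}\sum_j\chi_{j+n}\cT\chi_j .
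\]
For $n\ne0$ the $n$-th coefficient has norm at most $\int_{n-1}^{n+1}g_0$. By (BP), $U_\theta\cT^{-1}U_{-\theta}$ has an absolutely convergent Fourier series. If $\alpha_n$ is the norm of its $n$-th coefficient, then
\[
\|\chi_j\cT_\tau^{-1}\chi_k\|\le\alpha_{j-k},\qquad\sum_n\alpha_n<\infty .
\]

Now write $\cT_\tau=D_\tau+R_\tau$, where $R_\tau$ is the integral operator produced by the restriction of $\cG$ to the set $\{|t|\le R,\ g_0(t)\le R\}$. Choose $R$ so large that the integral of $g_0$ off this set is less than $1/|E^{-1}|$. The Neumann series shows that $D_\tau^{-1}$ exists and is dominated. We have
\[
\cT_\tau^{-1}=D_\tau^{-1}-D_\tau^{-1}R_\tau D_\tau^{-1}+D_\tau^{-1}\big(R_\tau\cT_\tau^{-1}R_\tau\big)D_\tau^{-1},
\]
so it remains to dominate the operator in parentheses:
\begin{align*}
|(R_\tau\cT_\tau^{-1}R_\tau b)(t)|
&\le R\sum_{|j-t|\le R+1}\ \sum_k\alpha_{j-k}\,\|\chi_kR_\tau b\|\\
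&\le R^2\sum_{|j-t|\le R+1}\ \sum_k\alpha_{j-k}\int_{|r-k|\le R+1}|b(r)|\,dr\le c\,(\rho_0*|b|)(t).
\end{align*}
Here $\rho_0(t)=\sum_{|n-t|\le2R+2}\alpha_n$, which is integrable.
\end{proof}

Consequently $\cT_\tau^{-1}$ extends to $L^1+L^2$, and \eqref{domeq} remains valid.

Until the end of this section a \emph{datum} is an arbitrary pair $a=(f,y)\in(L^1+L^2)(\tau,T;H\times Y)$, and $b=(C^*y,0,-f)$. For $\sigma\in[\tau,T)$ let $z_\sigma[a]$ be the restriction of $\cT_\sigma^{-1}b$ to $(\sigma,T)$, and let $\lambda_\sigma[a]$ be its last component. They depend only on the restriction of $a$ to $(\sigma,T)$. Whenever the integrals converge absolutely, we put
\begin{align*}
\gamma_\sigma[a]&=(\ell_\sigma[a],\kappa_\sigma[a])=\int_\sigma^TG(t-\sigma)^*\lambda_\sigma[a](t)\,dt\in H\times U,\\
V_\sigma[a,a']&=\int_\sigma^T\big(\ip y{y'}-\ip b{z_\sigma[a']}\big)\,dt .
\end{align*}
Primes here label a second datum. Let $\rho=\rho_1+g_0+g_0*\rho_1$ and $m_a=|a|+\rho*|a|$. By Lemma~\ref{dom}, for \emph{every} $\sigma$,
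\begin{equation}\label{maj}
|z_\sigma[a]|\le c\,m_a\ \text{ a.e.},\qquad
\int_\sigma^Tg(t-\sigma)\,|\lambda_\sigma[a](t)|\,dt\le c\,(\rho*|a|)(\sigma).
\end{equation}

\begin{Theorem}\label{krein}
If $m_am_{a'}\in L^1(\tau,T)$, then
\begin{multline}\label{key}
V_\tau[a,a']=\int_\tau^T\Big(\ip{Cf(t)-y(t)}{Cf'(t)-y'(t)}\\
+\ip{f(t)}{\ell_t[a']}+\ip{\ell_t[a]}{f'(t)}-\ip{\kappa_t[a]}{\kappa_t[a']}\Big)\,dt .
\end{multline}
In particular $V_\tau[a,a']=V_\tau[a',a]$.
\end{Theorem}

\begin{proof}
\emph{Square integrable data.} At every $t\in(\tau,T)$ with $m_a(t)<\infty$, define
\[
z_\sigma(t)=E^{-1}\Big(b(t)-\int_\sigma^T\cG(t-r)z_\sigma[a](r)\,dr\Big),
\]
and define $z'_\sigma$ from $a'$ in the same way. Then $z_\sigma=z_\sigma[a]$ a.e.\ on $(\sigma,T)$, and $|z_\sigma(t)|\le c\,m_a(t)$.

The functions $1_\sigma z_\sigma[a]$ depend continuously on $\sigma$ in $L^2$. They have the common majorant $c(|a|+\rho_1*|a|)$, which is integrable against $g_0(t-\cdot)$. So $\sigma\mapsto z_\sigma(t)$ is continuous, by dominated convergence along a.e.\ convergent subsequences.

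Let $\sigma<\theta<T$. The function $\cT_\sigma(1_\theta z'_\theta)$ equals $b'$ on $(\theta,T)$ and $b'-Ez'_\theta$ on $(\sigma,\theta)$. We take its inner product with $z_\sigma$ on $(\sigma,T)$ and use selfadjointness:
\[
\int_\sigma^T\ip b{z'_\sigma}\,dt-\int_\theta^T\ip b{z'_\theta}\,dt=\int_\sigma^\theta\ip{z_\sigma(t)}{Ez'_\theta(t)}\,dt .
\]
Sum these equalities over a partition of $[\tau,T_1]$, where $T_1<T$. Let the mesh tend to zero, and then let $T_1\to T$. Dominated convergence gives
\[
\int_\tau^T\ip b{z'_\tau}\,dt=\int_\tau^T\ip{z_t(t)}{Ez'_t(t)}\,dt .
\]
Since $Ez_t(t)=b(t)-(\ell_t[a],\kappa_t[a],0)$, we have
\[
z_t(t)=\big(f(t),\ -\kappa_t[a],\ C^*(Cf(t)-y(t))+\ell_t[a]\big).
\]
Substitution yields \eqref{key}.

\emph{General data.} The truncations $a_n=a\,1_{\{|a|\le n\}}$ are square integrable. They satisfy $m_{a_n}\le m_a$ and $m_{a-a_n}\to0$ a.e. By \eqref{maj} and dominated convergence, both sides of \eqref{key} for $(a_n,a'_n)$ converge to those for $(a,a')$.
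\end{proof}

\section{The Riccati system and the dissipation equality}\label{sec3}

In this section (S) and (D) are assumed only where stated.

The adjoints of $B$ and $N(t)$ must be applied to vectors outside $\Dom A^*$. We use a variant of the extension in \cite{We}. Let $\pi\in H$, and let $\psi\in H_{-1}$ satisfy $e^{\varepsilon A}\psi\in H$ for all $\varepsilon>0$. We put
\[
\ip\pi\psi=\lim_{\varepsilon\downarrow0}\ip\pi{e^{\varepsilon A}\psi}
\]
when the limit exists. Then $B^*\pi\in X$ is defined by $\ip{B^*\pi}\eta=\ip\pi{B\eta}$ for all $\eta\in X$. This is the usual adjoint if $\pi\in\Dom A^*$ or if $B$ is bounded. By dominated convergence,
\begin{equation}\label{pair}
\Big\langle\int_\tau^Te^{(t-\tau)A^*}\phi(t)\,dt,\ \psi\Big\rangle=\int_\tau^T\ip{\phi(t)}{e^{(t-\tau)A}\psi}\,dt
\end{equation}
provided that $\phi\in L^1+L^2$ and $|\phi(t)|\,|e^{(t-\tau)A}\psi|$ is integrable.

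The unknowns, for $0\le s,\nu\le\tau<T$, are
\begin{gather*}
P_0(\tau)\in\cL(H),\quad P_1(s,\tau)\in\cL(X,H),\quad P_2(s,\nu,\tau)\in\cL(X),\\
d_1(\tau)\in H,\quad d_2(s,\tau)\in X,\quad M(\tau)\in\R .
\end{gather*}
They determine three \emph{gains} with values in $X=H\times U$, which we split into components:
\begin{equation}\label{gains}
\begin{aligned}
\Gamma_0(\tau)&=(L_0,K_0)(\tau)=B^*P_0(\tau)+P_1(\tau,\tau)^*,\\
\Gamma_1(s,\tau)&=(L_1,K_1)(s,\tau)=B^*P_1(s,\tau)+P_2(\tau,s,\tau),\\
\gamma(\tau)&=(\ell,k)(\tau)=B^*d_1(\tau)+d_2(\tau,\tau).
\end{aligned}
\end{equation}
Let
\[
Q_0=C^*C+L_0+L_0^*-K_0^*K_0,\qquad Q_1=L_1-K_0^*K_1,\qquad q=\ell-C^*y-K_0^*k .
\]
With a dot for $\partial/\partial\tau$, the counterpart of the equations in \cite[Sect.~3.1]{P24} is
\begin{equation}\label{diff}
\begin{aligned}
&\dot P_0+A^*P_0+P_0A+Q_0=0,\\
&\dot P_1(s,\tau)+A^*P_1(s,\tau)+P_0(\tau)N(\tau-s)+Q_1(s,\tau)=0,\\
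&\dot P_2(s,\nu,\tau)+N(\tau-s)^*P_1(\nu,\tau)+P_1(s,\tau)^*N(\tau-\nu)=K_1(s,\tau)^*K_1(\nu,\tau),\\
&\dot d_1+A^*d_1+q=0,\\
&\dot d_2(s,\tau)+N(\tau-s)^*d_1(\tau)=K_1(s,\tau)^*k(\tau),\\
&\dot M=|k|^2-|y|^2,
\end{aligned}
\end{equation}
with zero final values if $T<\infty$. We work with its integral form, which is meaningful under Assumption~\ref{ass} alone. With the abbreviations $Z=e^{(t-\tau)A}$ and $F_s=F(t,\tau,s)$, it reads
\begin{subequations}\label{ric}
\begin{align}
P_0(\tau)&=\int_\tau^TZ^*Q_0(t)Z\,dt,\label{r0}\\
P_1(s,\tau)&=\int_\tau^TZ^*\big[Q_0(t)F_s+Q_1(s,t)\big]dt,\label{r1}\\
P_2(s,\nu,\tau)&=\int_\tau^T\Big\{F_s^*\big[Q_0(t)F_\nu+Q_1(\nu,t)\big]\notag\\
&\hspace{2cm}+Q_1(s,t)^*F_\nu-K_1(s,t)^*K_1(\nu,t)\Big\}dt,\label{r2}\\
d_1(\tau)&=\int_\tau^TZ^*q(t)\,dt,\label{r3}\\
d_2(s,\tau)&=\int_\tau^T\big[F_s^*q(t)-K_1(s,t)^*k(t)\big]dt,\label{r4}\\
M(\tau)&=\int_\tau^T\big(|y(t)|^2-|k(t)|^2\big)dt .
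\end{align}
\end{subequations}
Integrals of operators are taken in the strong sense.

\begin{Definition}\label{def}
A \emph{solution} of \eqref{ric} is a strongly Borel family of coefficients with the following two properties.
\begin{enumerate}
\item $\Gamma_0$ is defined everywhere and bounded. For some $p\in L^1(\R)$, $\Gamma_1(s,\tau)$ is defined and $|\Gamma_1(s,\tau)|\le p(\tau-s)$ whenever $\tau-s$ is outside a fixed null set. The function $\gamma$ is defined a.e.\ and belongs to $L^2(0,T;X)$.
\item The equations hold for all $s,\nu,\tau$, with two exceptions. In \eqref{r2} we exclude $s-\nu$ in a fixed null set, and in \eqref{r4} we exclude $s$ in a fixed null set. There $P_2$ and $d_2$ need not be defined.
\end{enumerate}
\end{Definition}

The exceptional sets are needed because $g$ need not be square integrable. We always take $p\ge g$. Then $Q_0$ is bounded, $|Q_1(s,t)|\le c\,p(t-s)$ and $q\in L^2$. So the integrals in \eqref{ric} converge absolutely, up to exceptional sets of the allowed type. Furthermore $P_0$, $P_1$, $d_1$ are bounded, $d_2(\cdot,\tau)\in L^2$, and $|P_2|$ is bounded by an integrable function of $s-\nu$. Hence
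\begin{align*}
\cW_\tau(\Xi)={}&\ip x{P_0(\tau)x}+2\int_0^\tau\ip x{P_1(s,\tau)\xi(s)}\,ds
+\int_0^\tau\!\!\int_0^\tau\ip{\xi(s)}{P_2(s,\nu,\tau)\xi(\nu)}\,d\nu\,ds\\
&+2\ip x{d_1(\tau)}+2\int_0^\tau\ip{\xi(s)}{d_2(s,\tau)}\,ds+M(\tau)
\end{align*}
is well defined on $M^2_\tau$. A solution is \emph{nonnegative} if $\cW_\tau\ge0$ for every $\tau$. The equations imply $P_0^*=P_0$ and $P_2(s,\nu,\tau)^*=P_2(\nu,s,\tau)$.

In the next lemma $h$ need not solve \eqref{sys}. This freedom is used in Steps~4 and~5 below.

\begin{Lemma}[dissipation equality]\label{diss}
Consider any solution of \eqref{ric}. Let $h=(w,u)$ be locally square integrable and equal to $\xi$ on $(0,\tau)$, and let $v$ be given by \eqref{rep}. Put $\Xi(t)=(v(t),h|_{(0,t)})$ and
\[
\Gamma(t)=(L(t),K(t))=\Gamma_0(t)v(t)+\int_0^t\Gamma_1(s,t)h(s)\,ds+\gamma(t).
\]
Then, for a.e.\ $\theta\in(\tau,T)$,
\begin{multline}\label{de}
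\cW_\theta(\Xi(\theta))+\int_\tau^\theta\big(|Cv-y|^2+|u|^2\big)dt\\
=\cW_\tau(\Xi)+\int_\tau^\theta\big(|u+K|^2+2\ip{w-v}L\big)dt .
\end{multline}
If $h\in L^2(0,T;X)$, this holds also for $\theta=T$, with the first term omitted.
\end{Lemma}

\begin{proof}
By causality we may assume $h\in L^2(0,T;X)$. For $\tau\le\sigma\le t$ put
\begin{align*}
\varphi(t,\sigma)&=f(t)+\int_\tau^\sigma G(t-s)h(s)\,ds,\\
\alpha(t,\sigma)&=q(t)+\int_0^\sigma Q_1(s,t)h(s)\,ds,\qquad
\beta(t,\sigma)=k(t)+\int_0^\sigma K_1(s,t)h(s)\,ds,\\
\Phi(t,\sigma)&=\ip\varphi{Q_0(t)\varphi}+2\ip\varphi\alpha-|\beta|^2+|y(t)|^2 .
\end{align*}
The functions $\varphi,\alpha,\beta$ are bounded by $c\,m(t)$, where $m=|f|+p*|h|+|\gamma|+|y|\in L^2$. For a.e.\ $t$ they are absolutely continuous in $\sigma$, and $\partial_\sigma\Phi=2\ip{h(\sigma)}{\Psi(t,\sigma)}$ with
\[
\Psi(t,\sigma)=G(t-\sigma)^*\big[Q_0(t)\varphi+\alpha\big]+Q_1(\sigma,t)^*\varphi-K_1(\sigma,t)^*\beta .
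\]
Since $|\Psi|\le c\,p(t-\sigma)m(t)$, the function $\partial_\sigma\Phi$ is integrable on $\{\tau<\sigma<t<T\}$. The definitions of $Q_0$, $Q_1$ and $q$ give
\begin{equation}\label{i1}
\Phi(t,t)=|Cv-y|^2+2\ip vL-|K|^2 .
\end{equation}

Let $v(\sigma)\in H$, which is true for $\sigma=\tau$ and for a.e.\ $\sigma$. Replace $\varphi$ by the left side of \eqref{restart}, expand $\Phi$, and use \eqref{ric} at time $\sigma$. Every term is dominated by $c(|e^{(t-\sigma)A}v(\sigma)|+m(t))^2$, so Fubini's theorem gives
\begin{equation}\label{i2}
\int_\sigma^T\Phi(t,\sigma)\,dt=\cW_\sigma(\Xi(\sigma)).
\end{equation}

For a.e.\ $\sigma$ we have $\int p(t-\sigma)(|v(\sigma)|+m(t))\,dt<\infty$. For such $\sigma$, the same substitution together with \eqref{ric} and \eqref{pair} gives
\begin{multline*}
B^*P_0(\sigma)v(\sigma)+\int_0^\sigma B^*P_1(s,\sigma)h(s)\,ds+B^*d_1(\sigma)\\
=\int_\sigma^T(e^{(t-\sigma)A}B)^*\big[Q_0(t)\varphi+\alpha\big]dt
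\end{multline*}
and, if $\sigma$ is not exceptional for \eqref{r4},
\begin{multline*}
P_1(\sigma,\sigma)^*v(\sigma)+\int_0^\sigma P_2(\sigma,s,\sigma)h(s)\,ds+d_2(\sigma,\sigma)\\
=\int_\sigma^T\Big\{F(t,\sigma,\sigma)^*\big[Q_0(t)\varphi+\alpha\big]+Q_1(\sigma,t)^*\varphi-K_1(\sigma,t)^*\beta\Big\}dt .
\end{multline*}
Their sum is $\Gamma(\sigma)=\int_\sigma^T\Psi(t,\sigma)\,dt$. We now integrate $\partial_\sigma\Phi$ over $\{\tau<\sigma<\min(t,\theta),\ t<T\}$ in both orders:
\[
\int_\tau^\theta\Phi(t,t)\,dt+\int_\theta^T\Phi(t,\theta)\,dt-\int_\tau^T\Phi(t,\tau)\,dt
=2\int_\tau^\theta\big(\ip wL+\ip uK\big)d\sigma .
\]
By \eqref{i1} and \eqref{i2} this is \eqref{de}. The computation allows $\theta=T$.
\end{proof}

\subsection{The synthesis of the optimal control}\label{sec31}

We identify two solutions if, for every $\tau$, their coefficients agree for a.e.\ $s$ and $\nu$, and their gains \eqref{gains} agree a.e.

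\begin{Theorem}\label{main}
Let Assumption~\ref{ass} hold, and let $C\in\cL(H,Y)$ and $y\in L^2(0,T;Y)$. Solutions are meant as in Definition~\ref{def}.
\begin{enumerate}
\item If $T<\infty$, then \eqref{ric} has exactly one solution, and it is nonnegative.
\item Let $T=\infty$ and assume {\rm(D)}. Then \eqref{ric} has a nonnegative solution if and only if {\rm(S)} holds. In that case the nonnegative solution is unique. Moreover $P_0$ is constant, and $P_1$, $P_2$ depend only on $\tau-s$ and on $(\tau-s,\tau-\nu)$, respectively.
\item For the solution in 1, or the nonnegative solution in 2, the operators $P_i$ do not depend on $y$. For every $\tau$ and $\Xi\in M^2_\tau$,
\[
\min_uJ_\tau(\Xi;u)=\cW_\tau(\Xi).
\]
The system \eqref{sys} with the feedback
\begin{equation}\label{feed}
u(t)=-K_0(t)w(t)-\int_0^tK_1(s,t)h(s)\,ds-k(t)\qquad\text{a.e.\ on }(\tau,T)
\end{equation}
has a unique locally square integrable solution. It belongs to $L^2(\tau,T;X)$ and it is the unique optimal pair.
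\end{enumerate}
\end{Theorem}

The proof has five steps. In the first two we assume (S) and (D), which is no restriction if $T<\infty$.

\paragraph{Step 1: construction of the coefficients.}
Consider the following data on $(\tau,T)$:
\[
a_\tau x=(e^{(\cdot-\tau)A}x,\,0),\qquad a_{s,\tau}\eta=(F(\cdot,\tau,s)\eta,\,0),\qquad a^y=(0,\,y).
\]
Let $p=g+\rho*g$ and $m^y=|y|+\rho*|y|\in L^2(\R)$. The majorants $m_a(t)$ of the three data are bounded by
\[
\min\{c,p(t-\tau)\}|x|,\qquad p(t-s)|\eta|,\qquad m^y(t),
\]
respectively. The product of any two of these is integrable, with two exceptions. The integral $\int p(t-s)p(t-\nu)\,dt$ may diverge for $s-\nu$ in a null set, and $\int p(t-s)m^y(t)\,dt$ may diverge for $s$ in a null set. Outside these sets we define
\begin{align*}
\ip x{P_0(\tau)x'}&=V_\tau[a_\tau x,a_\tau x'],& \ip x{d_1(\tau)}&=V_\tau[a_\tau x,a^y],\\
\ip x{P_1(s,\tau)\eta}&=V_\tau[a_\tau x,a_{s,\tau}\eta],& \ip\eta{d_2(s,\tau)}&=V_\tau[a_{s,\tau}\eta,a^y],\\
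\ip\eta{P_2(s,\nu,\tau)\zeta}&=V_\tau[a_{s,\tau}\eta,a_{\nu,\tau}\zeta],& M(\tau)&=V_\tau[a^y,a^y].
\end{align*}
By \eqref{maj} these forms are bounded. They are Borel functions of $(s,\nu,\tau)$. Indeed $V_\tau[a,a']$ is continuous in $(\tau,a,a')$ for $L^2$ data, and the coefficients are pointwise limits of its values on truncated data.

The $P_i$ do not involve $y$. If $T=\infty$, translation invariance gives them the form stated in part~2.

We compute the gains. Let $a$ be one of $a_\tau x$, $a_{s,\tau}\zeta$, $a^y$. Since $V_\tau[(f,0),a]=\int_\tau^T\ip f{\lambda_\tau[a]}\,dt$, the vector
\[
\pi=\int_\tau^Te^{(t-\tau)A^*}\lambda_\tau[a](t)\,dt
\]
equals $P_0(\tau)x$, $P_1(s,\tau)\zeta$ or $d_1(\tau)$, respectively. If $(\rho*|a|)(\tau)<\infty$, then \eqref{maj}, \eqref{pair} and the definition of $G$ give
\[
\ip{\gamma_\tau[a]}\eta=\ip\pi{B\eta}+V_\tau[a_{\tau,\tau}\eta,a].
\]
Using the symmetry of $V_\tau$ in the first case, we conclude that
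\begin{equation}\label{ident}
\Gamma_0(\tau)x=\gamma_\tau[a_\tau x],\qquad\Gamma_1(s,\tau)\zeta=\gamma_\tau[a_{s,\tau}\zeta],\qquad\gamma(\tau)=\gamma_\tau[a^y].
\end{equation}
These hold for every $\tau$, for $\tau-s$ outside a null set, and for a.e.\ $\tau$, respectively. By \eqref{maj} we have $|\Gamma_0|\le c$, $|\Gamma_1(s,\tau)|\le c\,p(\tau-s)$ and $|\gamma|\le c\,m^y$. So the first property in Definition~\ref{def} holds.

\paragraph{Step 2: the coefficients are a nonnegative solution.}
Fix $s\le\tau$. For $r\ge t\ge\tau$ we have $F(r,\tau,s)=e^{(r-t)A}F(t,\tau,s)+F(r,t,s)$. So, for a.e.\ $t>\tau$ and with the notation of \eqref{ric}, the restrictions of the data to $(t,T)$ satisfy
\[
a_\tau x=a_t(Zx),\qquad a_{s,\tau}\eta=a_t(F_s\eta)+a_{s,t}\eta .
\]
By \eqref{ident},
\[
\gamma_t[a_\tau x]=\Gamma_0(t)Zx,\qquad
\gamma_t[a_{s,\tau}\eta]=\big(\Gamma_0(t)F_s+\Gamma_1(s,t)\big)\eta,\qquad
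\gamma_t[a^y]=\gamma(t).
\]
We insert these expressions in \eqref{key}. For the pair $(a_{s,\tau}\eta,a_{\nu,\tau}\zeta)$ the integrand is
\begin{multline*}
\ip{CF_s\eta}{CF_\nu\zeta}+\ip{F_s\eta}{(L_0F_\nu+L_1(\nu,t))\zeta}+\ip{(L_0F_s+L_1(s,t))\eta}{F_\nu\zeta}\\
-\ip{(K_0F_s+K_1(s,t))\eta}{(K_0F_\nu+K_1(\nu,t))\zeta},
\end{multline*}
which is that of \eqref{r2}. For the pair $(a_{s,\tau}\eta,a^y)$ it is
\[
-\ip{CF_s\eta}y+\ip{F_s\eta}\ell-\ip{(K_0F_s+K_1(s,t))\eta}k,
\]
which is that of \eqref{r4}. Using $a_\tau x$ in place of $a_{s,\tau}\eta$ amounts to replacing $F_s\eta$ by $Zx$ and deleting $L_1(s,t)$ and $K_1(s,t)$. This gives \eqref{r0}, \eqref{r1} and \eqref{r3}. The pair $(a^y,a^y)$ gives the equation for $M$.

The datum $(f,y)$ which corresponds to $\Xi$ in \eqref{rep} is
\[
a=a_\tau x+\int_0^\tau a_{s,\tau}\xi(s)\,ds+a^y .
\]
The integral is a Bochner integral in $L^1$, so it commutes with $\cT_\tau^{-1}$. The corresponding sum of majorants, $m_{a_\tau x}+p*|\xi|+m^y$, is square integrable. Hence Fubini's theorem gives $\cW_\tau(\Xi)=V_\tau[a,a]$, which is nonnegative by \eqref{pos}.

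\paragraph{Step 3: the optimal control.}
Take \emph{any} solution if $T<\infty$. If $T=\infty$, assume (D) and take any nonnegative solution.

Substitute $w=f+\int_\tau^\cdot G(\cdot-s)h(s)\,ds$ in \eqref{feed}. The closed loop system becomes a Volterra equation for $h$, with a square integrable forcing term and a kernel bounded by $c\,p(t-s)$. So it has a unique locally square integrable solution.

This solution is in $L^2(\tau,T;X)$. That is clear if $T<\infty$. If $T=\infty$, we use \eqref{de} with $w=v$ and $u=-K$. Since $\cW_\theta\ge0$, the cost is finite, and (D) gives $h\in L^2$.

Every control of finite cost produces $h\in L^2$, for the same reason. For all these controls Lemma~\ref{diss} gives
\[
J_\tau(\Xi;u)=\cW_\tau(\Xi)+\int_\tau^T|u+K|^2\,dt .
\]
So the minimum is $\cW_\tau(\Xi)$, and it is attained exactly when \eqref{feed} holds.

\paragraph{Step 4: uniqueness.}
Two solutions as in Step~3 have the same $\cW_\tau$. By polarization, the symmetry of $P_0$ and $P_2$, and separability, their coefficients agree for every $\tau$ and a.e.\ $s$, $\nu$.

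The gains involve traces of the coefficients, so they need a further argument. Let $\delta$ denote the difference of the quantities given by the two solutions. By \eqref{de}, for every $\tau$, $x$ and $h$,
\[
2\ip h{\delta\Gamma}=2\ip v{\delta L}-\delta(|K|^2)\qquad\text{a.e.\ on }(\tau,T).
\]
Replace $h(t)$ by $h(t)+\eta\sin nt$ for $t>\tau$. Multiply the equality by $\sin nt$ and integrate over a bounded interval $I\subset(\tau,T)$. The resulting perturbations of $v$ and $\Gamma$ are uniformly bounded, and they tend to zero pointwise by the Riemann--Lebesgue lemma. In the limit $n\to\infty$ we obtain $\int_I\ip\eta{\delta\Gamma}\,dt=0$. Hence $\delta\Gamma=0$ a.e., for every $\tau$, $x$ and $h$.

The choice $x=0$, $h=0$ gives $\delta\gamma=0$. The choice $h=0$ then gives $\delta\Gamma_0(t)e^{(t-\tau)A}x=0$ a.e. We use rational $\tau\uparrow t$ and a countable dense set of vectors $x$, and obtain $\delta\Gamma_0=0$ a.e. Finally $\int_0^t\delta\Gamma_1(s,t)h(s)\,ds=0$ a.e.\ for every $h$, so $\delta\Gamma_1=0$ a.e.

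\paragraph{Step 5: stabilizability is necessary.}
Let $T=\infty$, assume (D), and let a nonnegative solution exist. Fix $f_0\in L^2(0,\infty;H)$ and take $\tau=0$, $x=0$. Solve the Volterra system
\[
v=G*h,\qquad w=v+f_0,\qquad u=-K .
\]
Then $\Lambda_0h=f_0$. In the norms of $L^2(0,\theta)$ we have $\|L\|\le c(1+\|h\|)$, with constants independent of $\theta$. So \eqref{de} gives
\[
\|Cv-y\|^2+\|u\|^2\le M(0)+2\|f_0\|\,\|L\|\le c(1+\|h\|)
\]
for a.e.\ $\theta$. By (D), $\|h\|^2\le c(1+\|h\|)$. Hence $h\in L^2(0,\infty;X)$, and (S) holds. Theorem~\ref{main} is proved.\qed

\subsection{The differential form of the equations}\label{sec32}

Let $T<\infty$ and define the subspace
\[
X_0=\Big\{\eta\in X:\ \int_0^T\!\!\int_0^T|e^{tA}N(r)\eta|_H\,dt\,dr<\infty\Big\},
\]
where the norm is $+\infty$ outside $H$. Consider strongly Borel families which have the first property in Definition~\ref{def} and for which $P_0$, $P_1$, $d_1$ are bounded. Such a family is a \emph{weak solution} of \eqref{diff} if each equation holds when tested with vectors of $\Dom A$ and of $X_0$ and integrated over $(\tau,T)$, with zero final value. Null sets are excluded as in Definition~\ref{def}, and they may depend on the test vectors. The terms with $N$ are read through the pairing of Section~\ref{sec3}. For example, $\ip x{P_0N\eta}$ means $\ip{P_0^*x}{N\eta}$.

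\begin{Proposition}\label{weak}
Let $T<\infty$. Every solution of \eqref{ric} is a weak solution of \eqref{diff}. If $X_0$ is dense in $X$ the converse holds, so \eqref{diff} has exactly one weak solution.
\end{Proposition}

\begin{proof}
Regard $Q_0,Q_1,q,K_1,k$ as given. Then \eqref{diff} is linear and triangular, and we show that its equations are successively equivalent to those in \eqref{ric}.

For $P_0$ and $d_1$ this is the usual equivalence of weak and mild solutions. In one direction one differentiates the integral formulas on $\Dom A$. In the other one differentiates $\ip{Zx}{P_0(t)Zx'}$ and $\ip{Zx}{d_1(t)}$ in $t$, with $x,x'\in\Dom A^2$.

For $\eta\in X_0$ put
\[
n_s(r,t)=e^{(r-t)A}N(t-s)\eta=-\partial_tF(r,t,s)\eta .
\]
Then $\int_s^r|n_s(r,t)|\,dt=\mu(r-s)$ for a function $\mu\in L^1(0,T)$. By \eqref{r0} and \eqref{pair},
\[
P_0(t)N(t-s)\eta=\int_t^Te^{(r-t)A^*}Q_0(r)n_s(r,t)\,dr ,
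\]
which is an integrable $H$-valued function of $t$. So the second equation in \eqref{diff}, applied to $\eta$, is equivalent to
\[
P_1(s,\tau)\eta=\int_\tau^Te^{(t-\tau)A^*}\big[P_0(t)N(t-s)\eta+Q_1(s,t)\eta\big]dt .
\]
By Fubini's theorem this is \eqref{r1} applied to $\eta$.

Next let $\eta,\zeta\in X_0$. From \eqref{r1}, \eqref{r3} and \eqref{pair} we get
\begin{align*}
\ip{P_1(\nu,t)\zeta}{N(t-s)\eta}&=\int_t^T\ip{[Q_0(r)F(r,t,\nu)+Q_1(\nu,r)]\zeta}{n_s(r,t)}\,dr,\\
\ip{d_1(t)}{N(t-s)\eta}&=\int_t^T\ip{q(r)}{n_s(r,t)}\,dr .
\end{align*}
The first integrand is integrable in $(r,t)$ if $\int\mu(r-s)p(r-\nu)\,dr<\infty$, and the second if $\int\mu(r-s)|q(r)|\,dr<\infty$. These conditions exclude only null sets of the allowed type.

Integration of the second formula in $t$ identifies the fifth equation in \eqref{diff} with \eqref{r4}. To the first integrand we add the one obtained by exchanging $(s,\eta)$ and $(\nu,\zeta)$. The sum is
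\[
-\partial_t\Big(\ip{F(r,t,s)\eta}{[Q_0(r)F(r,t,\nu)+Q_1(\nu,r)]\zeta}+\ip{Q_1(s,r)\eta}{F(r,t,\nu)\zeta}\Big).
\]
Integration over $t\in(\tau,r)$ identifies the third equation in \eqref{diff} with \eqref{r2}. The equation for $M$ is the same in both systems.

If $X_0$ is dense, we use a countable dense subset of $X_0$ and extend the equalities to $X$ by continuity.
\end{proof}

Consider the setting of \cite{P24}: the spaces are finite dimensional, $B$ acts on $u$ only, $N(t)$ acts on $w$ only, and $N$, $y$ are continuous. The data in Step~1 then depend continuously on $(s,\tau)$ in $L^2$. So the coefficients are continuous and \eqref{diff} holds classically. Since $a_{s,\tau}$ vanishes on $\{0\}\times U$, the gains reduce to
\begin{gather*}
K_0=B^*P_0,\qquad K_1=B^*P_1,\qquad k=B^*d_1,\\
L_0=P_1(\tau,\tau)^*,\qquad L_1=P_2(\tau,s,\tau),\qquad\ell=d_2(\tau,\tau).
\end{gather*}
Thus Theorem~\ref{main} contains the synthesis of \cite{P24}.

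\section{Systems to which the synthesis applies}\label{sec4}

\begin{Proposition}\label{classes}
Let $T<\infty$ and let $|e^{tA}B|_{\cL(X,H)}$ be integrable on $(0,T)$. Then Assumption~\ref{ass} holds if $N$ is a finite sum of kernels with integrable norm in $\cL(X,H_{-1})$, each of one of the following types.
\begin{itemize}
\item[(a)] $\int_0^T\int_0^T|e^{tA}N(r)|_{\cL(X,H)}\,dt\,dr<\infty$.
\item[(b)] $N\in W^{1,1}(0,T;\cL(X,H_{-1}))$.
\item[(c)] The semigroup is analytic, $N\in W^{1,1}(\varepsilon,T;\cL(X,H_{-1}))$ for all $\varepsilon>0$, and $|\log t|\,|N(t)|+t|N'(t)|$ is integrable.
\item[(d)] $A$ is selfadjoint and $N(t)=n(t)N_0$, with $N_0\in\cL(X,H_{-1})$ and a scalar $n\in L^\beta(0,T)$, $\beta>1$.
\end{itemize}
\end{Proposition}

\begin{proof}
In case (a) the function $\int_0^t|e^{(t-r)A}N(r)|\,dr$ is an integrable majorant of $|F(t,a,0)|$.

Fix $\omega>0$ larger than the growth bound of the semigroup, and let $\tilde N(t)=(\omega-A)^{-1}N(t)\in\cL(X,H)$. Integration by parts gives
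\[
F(t,a,0)=\tilde N(t)-e^{(t-a)A}\tilde N(a)+\int_a^te^{(t-r)A}\big(\omega\tilde N(r)-\tilde N'(r)\big)dr .
\]
In case (b) this is bounded. In case (c) we use this formula on the part of $(a,t)$ where $r>t/2$. On the remaining part we use $|e^{(t-r)A}|_{\cL(H_{-1},H)}\le c/t$. We obtain
\[
|F(t,a,0)|\le c\Big(|N(t)|+\int_{t/2}^t|N'(r)|\,dr+\frac1t\int_0^{t/2}|N(r)|\,dr\Big),
\]
and the right side is integrable by Fubini's theorem.

In case (d) the spectral theorem gives
\begin{equation}\label{max}
|F(t,a,0)|\le c\sup_{\mu\in\operatorname{spec}(\omega-A)}\int_0^t\mu e^{-\mu(t-r)}|n(r)|\,dr\le c\,n^*(t).
\end{equation}
Here $n^*$ is the Hardy--Littlewood maximal function of $n$, which belongs to $L^\beta$.
\end{proof}

The kernels in \cite{AB1,AB2,AB3} are of type (a), with $X_0=X$. Types (b)--(d) allow the memory to have the same order as $A$, and type (b) allows any semigroup.

\paragraph{The heat equation with memory and Dirichlet control.}
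Let $\Omega$ be bounded and smooth, and let $H=L^2(\Omega)$, $U=L^2(\partial\Omega)$. Let $A$ be the Dirichlet Laplacian and $D$ the harmonic extension operator. The abstract form of \eqref{heat} (see \cite[(1.1)]{AB3}) is \eqref{sys} with
\[
B(w,u)=-ADu,\qquad N(t)(w,u)=n(t)A(w-Du).
\]
The operator $(-A)^\alpha D$ is bounded for $\alpha<1/4$ \cite{LT}, so $|e^{tA}B|\le c\,t^{-4/5}$. If $n\in L^\beta(0,T)$ with $\beta>1$, the kernel is of type (d), and $X_0\supset\Dom A\times U$. Hence, for $T<\infty$, Theorem~\ref{main} and both directions of Proposition~\ref{weak} apply to \eqref{heat} with any bounded $C$. No smoothness of $n$ is needed.

For $T=\infty$, suppose that $\sum_j\|n\|_{L^\beta(j,j+1)}<\infty$. Let $\mu_0>0$ be the first eigenvalue of $-A$. Then \eqref{max} holds with $\omega=0$. For $t\in(j,j+1)$, the part of its integral where $t-r\le1$ is bounded by a constant times the maximal function of $n1_{(j-1,j+1)}$. On the remaining part $\mu e^{-\mu(t-r)}\le e^{-\mu_0(t-r)/2}$. Since $|e^{tA}|$ and $|e^{tA}B|$ decay exponentially, Assumption~\ref{ass} holds.

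Suppose also that the Laplace transform satisfies $\re\hat n(z)\ge0$ for $\re z\ge0$, as it does for nonnegative, decreasing, convex kernels. The transfer function of $w\mapsto\Lambda_0(w,0)$ is diagonal, with entries
\[
\frac{z+(1+\hat n(z))\mu}{z+\mu},\qquad\mu\in\operatorname{spec}(-A).
\]
The numerator has real part at least $\mu$, and it differs from the denominator by at most $\mu\|n\|_{L^1}$. So the entries have modulus at least $(1+\|n\|_{L^1})^{-1}$. The operator therefore has a bounded causal inverse on $L^2(0,\infty;H)$. Thus (S) and (D) hold, and Theorem~\ref{main} applies.

\paragraph{A viscoelastic equation with Neumann control.}
Let $T<\infty$ and $n\in W^{1,1}(0,T)$, and consider
\[
\psi_{tt}=\Delta\psi+\int_0^tn(t-s)\Delta\psi(s)\,ds\ \text{ in }\Omega,\qquad\partial_\nu\psi=u\ \text{ on }\partial\Omega .
\]
Take $w=(\psi,\psi_t)\in H=L^2(\Omega)\times H^1(\Omega)'$ and $U=L^2(\partial\Omega)$. Let $\Delta_N$ be the Neumann Laplacian and let $B_0$ be the adjoint of the trace operator $H^1(\Omega)\to U$. Then
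\[
Aw=(\psi_t,\Delta_N\psi),\qquad B(w,u)=(0,B_0u),\qquad N(t)(w,u)=n(t)(0,\Delta_N\psi+B_0u).
\]
The operator $B$ is bounded into $H$, the kernel is of type (b), and $X_0\supset\Dom A\times U$. So the synthesis holds for the tracking of the displacement $\psi$ in $L^2(\Omega)$.

\paragraph{A frequency test on the infinite horizon.}
For $\re z\ge0$ define $\Sigma(z)\in\cL(X,H_{-1})$, on the complexified spaces, by
\[
\Sigma(z)(w,u)=(z-A)w-(B+\hat N(z))(w,u).
\]

\begin{Proposition}\label{hautus}
Let Assumption~\ref{ass} hold with $T=\infty$, and let $G$ be Bochner measurable in the norm of $\cL(X,H)$. Then {\rm(S)} holds if and only if $\Sigma(z)$ is onto for every $z$ with $\re z\ge0$. Condition {\rm(D)} holds if and only if $x\mapsto(\Sigma(z)(x,0),Cx)$ is bounded below for every such $z$.
\end{Proposition}

\begin{proof}
The symbol of $\Lambda_0$ is $\Sigma_0(z)=[I,0]-\hat G(z)=(z-A)^{-1}\Sigma(z)$. It is continuous for $\re z\ge0$.

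For necessity, let $\re z>0$. Condition (S) implies $\|\lambda\|\le c\|\Lambda_0^*\lambda\|$. With $\lambda(t)=e^{-\bar zt}x$ this gives $|x|\le c|\Sigma_0(z)^*x|$. Condition (D), applied to $h(s)=(e^{zs}x,0)$ on $(0,t)$ with $t\to\infty$, gives $|x|\le c(|\Sigma_0(z)(x,0)|+|Cx|)$. The constants do not depend on $z$, so both inequalities extend to $\re z=0$.

For sufficiency, apply (BP) with $\mathfrak A$ the convolution algebra $L^1(0,\infty)$ with a unit adjoined. Its characters are the Laplace transforms at the points $\re z\ge0$ and at infinity. Operators between different spaces are reduced to operators on one space by adding the identity of $\ell^2$ as a direct summand.

If $\Sigma(z)$ is always onto, then $\Sigma_0$ is right invertible at every character, its value at infinity being $[I,0]$. So $\Lambda_0$ has a right inverse which is a constant operator plus a causal convolution with an integrable kernel. This gives (S). In the same way the second condition gives a bounded causal left inverse of $w\mapsto(\Lambda_0(w,0),Cw)$, and hence (D).
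\end{proof}

For example, take the system $w'=A_0w+N_0*w+B_0u$ in $\R^d$ studied in \cite{P24}, now with any matrix kernel $N_0\in L^1(0,\infty)$. Assumption~\ref{ass} holds with $A=-I$ and $B(w,u)=(A_0+I)w+B_0u$. Conditions (S) and (D) become, respectively,
\[
\operatorname{rank}\big[\,z-A_0-\hat N_0(z),\ B_0\,\big]=d,\qquad
\operatorname{rank}\begin{bmatrix}z-A_0-\hat N_0(z)\\ C\end{bmatrix}=d\qquad(\re z\ge0).
\]
The memory is not required to decay exponentially.

\section{Conclusion}

One integrable majorant, Assumption~\ref{ass}, is enough for the Riccati synthesis of the optimal tracking control on a finite horizon. The memory of the state and of the input may both be unbounded. On the infinite horizon, for detectable systems, the synthesis exists exactly under stabilizability. We have not treated unbounded observations or final costs. Nor have we treated systems in which $e^{tA}B$ does not map into the state space, such as the wave equation with Dirichlet control and $L^2$ observation of the displacement.

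\end{document}
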